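# Recovering nearly $n^{3/2}$ random rankings from choices among three items

Claude

*Autonomous unpublished manuscript*

## Abstract

A population consists of $K$ types of customers. Each type ranks the same $n$ items and picks its favorite from any menu. We observe only the aggregate choice probabilities on menus of two and three items.

For uniformly random rankings, we give a polynomial-time algorithm that recovers every ranking, up to a polynomially small fraction of pairs, whenever $K\le n^{3/2}/\mathrm{polylog}(n)$. For equal weights and $K\le n/\mathrm{polylog}(n)$ the recovery is exact. The latter bound is optimal up to the logarithmic factor, even with unlimited time and menus of every size. The best earlier guarantee we know of for menus of bounded size requires $K=o(\log n)$ [Farias, Jagabathula, Shah 2009].

Our main tool is the tensor network that Ding, d'Orsi, Liu, Steurer and Tiegel use to lift a third-order tensor to sixth order. We show that it also separates rankings, although a ranking is far from a rank-one tensor.

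## 1 Introduction

Distributions over rankings are the standard nonparametric model of discrete choice [BM60]. There are rankings $\succ_1,\dots,\succ_K$ of $[n]$ with probabilities $p_1,\dots,p_K$, and item $a$ is chosen from the menu $S$ with probability
$$\sum_{i\in[K]}p_i\,\mathbf 1[a\succ_i b\text{ for all }b\in S\setminus\{a\}].$$
Sales records and preference surveys supply these probabilities for small menus. We ask how many rankings can be recovered from such data.

Some assumption is needed. Two equally likely rankings that have the same set of items in their top halves can exchange their bottom halves without changing any choice probability [Fis98]. One can still predict choices using $O(nK)$ adaptive queries to large menus [CKT18]. For unrestricted models, prediction requires menus of size about $\sqrt n$ [CGK+24].

Jagabathula and Shah [JS11] and Farias, Jagabathula and Shah [FJS09, FJS13] therefore studied independent uniformly random rankings. From pairwise choices, the latter authors recover $K=o(\log n)$ rankings with generic weights. Their method needs, for each ranking, an observed probability to which only that ranking contributes. On menus of bounded size, a constant fraction of the rankings contributes to every probability once $K\gg\log n$, so the method stops there.

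Algorithms for larger mixtures use richer data: positions of items [JS11], complete noisy rankings [LM18], or about $\log K$ comparisons made by the same individual [MW22]. We know of no efficient recovery guarantee for polynomially many rankings from menus of bounded size.

We show that menus of size three suffice, even when there are many more rankings than items. Put
$$\rho=\frac{\sqrt K}{n}+\frac1{\sqrt n}.$$

**Theorem 1.1 (Recovery from menus of size three).** There is an absolute constant $c_0$ such that the following holds for every fixed $C\ge1$. Let $K\le n^{3/2}/\log^{c_0}n$, let the rankings be independent and uniform, and let $p_i\in[1/(CK),C/K]$ be fixed. There is a randomized polynomial-time algorithm that, given $K$ and the choice probabilities on all menus of size two and three, outputs $K$ weighted rankings. With high probability, after relabeling, the $i$-th output disagrees with $\succ_i$ on an $\tilde O(\rho)$ fraction of pairs and has weight $(1\pm\tilde O(\rho))p_i$, for every $i$.

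The error is at most $\tilde O(n^{-1/4})$ throughout this range. It cannot always be zero, and we determine when it can.

**Theorem 1.2 (Threshold for exact recovery).** Let $p_i=1/K$ for all $i$.

1. If $K\le n/\log^{c_0}n$, a polynomial-time algorithm recovers all rankings exactly from the same input, with high probability.
2. If $K/n\to\infty$ and $K\le n^{O(1)}$, every algorithm fails to recover all rankings exactly with high probability, even given the choice probabilities on all menus.

With equal weights, all choice probabilities are multiples of $1/K$. Hence $O(K^2\log n)$ observed choices per menu suffice as input.

The exponent $3/2$ is also the one known for decomposing random third-order tensors [MSS16, DdL+22], where there is low-degree evidence that it is optimal [Wei23]. We do not prove a computational lower bound for rankings. Unlike the algorithm of [DdL+22], ours is not fast: its exponent is a large constant depending on $C$.

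## 2 Preliminaries

**Organization.** Section 3 explains the ideas and Section 4 states the algorithm. Sections 5 to 7 analyze its steps and prove Theorem 1.1. Section 8 proves Theorem 1.2. Standard concentration bounds are in Appendix A.

**Notation for rankings.** We draw independent uniform utilities $u_{ia}\in[0,1]$ and let $a\succ_i b$ when $u_{ia}>u_{ib}$. We rescale the weights to $w_i=CKp_i\in[1,W]$, where $W=C^2$. The input is then
$$P(a;b)=\sum_iw_i\mathbf 1[u_{ia}>u_{ib}],\qquad P(a;b,c)=\sum_iw_i\mathbf 1[u_{ia}>\max(u_{ib},u_{ic})].$$

**Notation for blocks.** Let $m=\lfloor n/\log^2n\rfloor$. We fix disjoint *blocks* of $2m$ items, each arranged in $m$ couples $(a^+,a^-)$. A block is *fresh* until it has been used.

For a function $x$ on items and a block $X$, the vector $x^X\in\mathbb R^m$ has entries $(x(a^+)-x(a^-))/\sqrt{2m}$. Applying this operation in each argument turns a function $D$ of two or three items into a matrix $D^{XY}$ or a tensor $D^{XYZ}$. For $f:[0,1]\to\mathbb R$, we write $f^{i,X}$ for the vector obtained from $a\mapsto f(u_{ia})$.

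The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Notation for functions.** On $[0,1]$ with Lebesgue measure, define
$$\phi_t=\mathbf 1_{[0,t)},\qquad \bar f(t)=\mathrm{Cov}(f,\phi_t),\qquad \kappa(s,t)=\mathrm{Cov}(\phi_s,\phi_t)=\min(s,t)-st.$$

A *rule* is a function of a utility vector $u=(u_1,\dots,u_K)$. Its value on item $a$ is its value at $(u_{1a},\dots,u_{Ka})$. Expectations and norms of rules refer to uniform $u$. A *score* is a rule of the form $\sum_jF_j(u_j)$.

For a rule $x$, put $x_j(t)=\mathbb E[x\mid u_j=t]-\mathbb Ex$. Bessel's inequality gives
$$\sum_j\|x_j\|_2^2\le\mathrm{Var}(x).\tag{2.1}$$
The rules built by the algorithm depend only on its coins and on the blocks already used. They can be evaluated from the input on any item of a fresh block.

**Notation for probability and asymptotic bounds.** High probability means $1-o(1)$. Overwhelming probability (w.ov.p.) means $1-n^{-\omega(1)}$, and *negligible* means $n^{-\omega(1)}$. Constants may depend on $W$. The notation $\tilde O$ hides powers of $\log n$ whose exponents do not depend on $c_0$.

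**Tensor networks.** A network is a graph with a tensor at each node. Internal edges are summed over, and dangling edges are the modes of the result [MW19].

## 3 Techniques

**From choices to a tensor.** Let $\mathbf T=P^{XYZ}=\sum_iw_i\mathbf T_i$, where the first mode is the chosen item. Taking differences within couples removes all terms that depend on fewer than three items. We have $\|\mathbf T_i\|_F\le1$ and
$$\mathbf T_i(\cdot,y,z)=f^{i,X},\qquad\text{where } f(t)=\langle\phi_t^{i,Y},y\rangle\langle\phi_t^{i,Z},z\rangle.\tag{3.1}$$

Known decomposition theorems do not apply to $\mathbf T$, since $\mathbf T_i$ is not close to rank one. Moreover, symmetrizing the input destroys it, because exactly one of three items is chosen.

**Lifting sums of rankings.** Ding, d'Orsi, Liu, Steurer and Tiegel [DdL+22] place four copies of $\sum_ia_i^{\otimes3}$ on a tree with one center and three leaves. They show that the terms mixing different components are small in a square flattening.

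We observe that such a bound survives averaging. The function $\mathbf 1[u>\max(v,v')]$ is $O(\log^2n)$ times an average of products of bounded functions. So their argument extends to rankings with a polylogarithmic loss: the network of the sum is close to the sum of the networks.

**Finding functions of a single ranking.** We constrain the rectangular flattenings of the lifted tensor and contract it with a Gaussian vector, following [MSS16, SS17, DdL+22]. Here a ranking corresponds to a space of functions and not to one vector. We therefore enumerate a space of constant dimension. A density argument shows that the resulting list approximates any prescribed function of $u_i$, for every $i$.

**Recovering all rankings.** Suppose we can roughly tell which quarter of $\succ_i$ an item lies in. A suitable $4\times4$ matrix turns this knowledge into a score that increases with $u_i$. The quartiles of that score give better quarters, and we iterate. A fourth-moment test and an extremal inequality remove the false candidates from the list.

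## 4 Algorithm for recovering rankings

**Algorithm 4.1.**

*Input:* the values $P(a;b)$ and $P(a;b,c)$.

*Output:* $K$ weighted rankings.

1. **Lifting.** Take nine blocks $E_k,Y_k,Z_k$, for $k=1,2,3$. Contract the center $\mathbf T^{E_3E_1E_2}$ with the three leaves $\mathbf T^{E_kY_kZ_k}$ along the modes $E_k$. Call the result $\mathbf M$.
2. **Rounding.** Compute a list of scores from $\mathbf M$ (Section 6).
3. **Filtering.** Form candidate labelings from pairs of scores, and estimate the value of each (Section 7.2).
4. **Boosting.** Turn each candidate into a weighted ranking (Section 7.1).
5. **Peeling.** Repeat $K$ times: output the ranking of the surviving candidate of largest value, and delete the candidates correlated with it (Section 7.3).

Let $\mathbf M_i$ be the same network with $\mathbf T_i$ at all four nodes, and put $\mathbf S=\sum_iw_i^4\mathbf M_i$. We write $\|\cdot\|_\square$ for the spectral norm of the flattening with rows $(Y_1,Y_2,Y_3)$ and columns $(Z_1,Z_2,Z_3)$. The three *rectangular flattenings* separate one pair $(Y_k,Z_k)$ from the other four modes.

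**Theorem 4.2 (Correctness of lifting).** With high probability, $\|\mathbf M-\mathbf S\|_\square\le1/(2\log n)$, and each rectangular flattening of $\mathbf S$ has norm at most $15W^4$.

**Theorem 4.3 (Correctness of rounding).** Fix $\delta>0$ and a function $f\in L^4[0,1]$ of mean zero. In polynomial time we can compute a list of scores such that, with high probability:

1. every score $\sum_jF_j(u_j)$ in the list has $\max_j\|F_j\|_\infty=O(1)$ and $\sum_j\|F_j\|_2^2=O(1)$;
2. for every $i$, some score $s$ in the list has $\|s-\mathbb Es-f(u_i)\|_4\le\delta$.

Let $I_1,\dots,I_4$ be the consecutive quarters of $[0,1]$. A *labeling* is a rule $\chi$ with values in $\{1,2,3,4\}$. Its *error for $i$* is $\mathbb P[u_i\notin I_\chi]$.

**Theorem 4.4 (Correctness of boosting).** There is a constant $\delta_0>0$ with the following property. Given a labeling $\chi$ such that $\chi$ or $5-\chi$ has error at most $\delta_0$ for $i$, a polynomial-time algorithm using $O(\log n)$ fresh blocks outputs a ranking of $[n]$ and a weight. W.ov.p., the weight is $w_i\pm\tilde O(\rho)$, the ranking disagrees with $\succ_i$ on an $\tilde O(\rho)$ fraction of pairs, and every item is within $\tilde O(n\sqrt\rho)$ of its true position.

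## 5 Lifting rankings with a tensor network

This section proves Theorem 4.2.

### 5.1 Reduction to products of bounded functions

Let $\ell=\lceil5\log_2n\rceil$. With high probability, no two utilities in the same ranking share their first $\ell$ bits. We may therefore truncate all utilities to $\ell$ bits when bounding $\mathbf M-\mathbf S$.

Write $u[k]$ for the $k$-th bit of $u$ and $u[<k]$ for the preceding bits. Choose $k\in[\ell]$ uniformly, and let $r$ assign independent signs to bit strings. Then
$$\mathbf 1[u>v]=\ell\;\mathbb E_{k,r}\big[\,r(u[<k])\,u[k]\;\cdot\;r(v[<k])\,(1-v[k])\,\big].$$
Multiplying two such identities expresses $\mathbf 1[u>\max(v,v')]$ as $\ell^2$ times an average of products of three univariate functions bounded by $1$.

Substitute this at the four nodes. The square flattening of $\mathbf M-\mathbf S$ becomes $\ell^8$ times an average of matrices
$$H=\sum_{\substack{i,j_1,j_2,j_3\\ \text{not all equal}}}w_i\bigotimes_{k=1}^3w_{j_k}\langle p_k^i,q_k^{j_k}\rangle\,y_k^{j_k}(z_k^{j_k})^\top .$$
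Here $p_k^i$ and $q_k^i$ live on $E_k$, $y_k^i$ on $Y_k$, and $z_k^i$ on $Z_k$. Each has the form $f^{i,X}$ for a fixed $f$ with $|f|\le1$.

### 5.2 Bounding the mixed terms

The next lemma adapts the sign and decoupling argument of [DdL+22].

**Lemma 5.1.** Let $\lambda=1+K/m$. Then $\mathbb E\|H\|=\tilde O(\lambda/\sqrt m)$.

*Proof.* All vectors have norm at most $\sqrt2$. By Hoeffding's inequality and Lemma A.2(b), w.ov.p.
$$|\langle p_k^i,q_k^j\rangle|=\tilde O(m^{-1/2})\ \ (i\ne j),\qquad\Big\|\sum_jy_k^j(y_k^j)^\top\Big\|+\Big\|\sum_jz_k^j(z_k^j)^\top\Big\|=\tilde O(\lambda).$$

Exchanging the utilities of ranking $j$ within every couple of $Y_k$ negates $y_k^j$ and changes no other vector. So we may insert independent signs in front of these vectors. By Lemma A.2(a), w.ov.p. the matrices
$$N_k^i=\sum_{j\ne i}w_j\langle p_k^i,q_k^j\rangle\,y_k^j(z_k^j)^\top$$
have norm $\tilde O(\nu)$, where $\nu=\sqrt{\lambda/m}\le n^{-1/5}$.

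Split $H$ according to the nonempty set $J=\{k:j_k\ne i\}$.

*Some leaf $k$ is outside $J$.* This part of $H$ has the form $\sum_iy_k^i(z_k^i)^\top\otimes B_i$. Each $B_i$ is independent of $Y_k$ and has a tensor factor $N_{k'}^i$, so $\|B_i\|=\tilde O(\nu)$. Insert signs in front of the $y_k^i$. Lemma A.2(a) bounds the norm by $\tilde O(\nu\sqrt\lambda)=\tilde O(\lambda/\sqrt m)$.

*All leaves are in $J$.* This part is $\sum_iw_iN_1^i\otimes N_2^i\otimes N_3^i$. Condition on all blocks except $E_1$. By Lemma A.3, we may replace the $p_1^i$ by independent copies at the cost of a constant factor. The bound on $N_1^i$ still holds, and the summands now carry independent signs. The norm is therefore $\tilde O(\sqrt K\nu^3)=\tilde O(\lambda^2/m)$.

All norms are deterministically at most $n^{O(1)}$, so these bounds also hold in expectation. Finally, $\lambda\le\sqrt m$. ∎

By Jensen's inequality, $\mathbb E\|\mathbf M-\mathbf S\|_\square=\tilde O(n^{-1/2}+K/n^{3/2})$. For large $c_0$, Markov's inequality gives the first claim of Theorem 4.2.

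### 5.3 Rectangular flattenings

Let $D_i$ be a rectangular flattening of $\mathbf M_i$, so $\|D_i\|_F\le1$. Its law is invariant under signed permutations of each mode. Thus $\mathbb ED_i=0$, and both $\mathbb ED_iD_i^\top$ and $\mathbb ED_i^\top D_i$ are multiples of the identity of norm at most $m^{-2}$.

Apply Lemma A.2(b) to the matrices $(w_i/W)^4D_i$, with $\sigma^2=K/m^2\le n^{-1/3}$ and $t=15$. This proves the second claim. ∎

The positive semidefinite case of the same lemma, with the same parameters, gives with high probability
$$\sum_j\int_0^1\big\langle v,\phi_t^{j,Y_3}\otimes\phi_t^{j,Z_3}\big\rangle^2dt\le15\|v\|_F^2\qquad\text{for all }v\in\mathbb R^{m\times m}.\tag{5.1}$$

## 6 Finding functions of each ranking by Gaussian rounding

This section proves Theorem 4.3. A matrix $v\in\mathbb R^{m\times m}$ defines the score
$$s_v(u)=\sum_jw_j\big\langle v,\phi_{u_j}^{j,Y_3}\otimes\phi_{u_j}^{j,Z_3}\big\rangle .$$
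Its value on an item $a$ is $\langle v,P(a;\cdot,\cdot)^{Y_3Z_3}\rangle$, which we can compute.

Each summand is at most $W\|v\|_F$ in absolute value, and (5.1) bounds the sum of their second moments. Expanding the fourth moment gives
$$\|s_v-\mathbb Es_v\|_4=O(\|v\|_F).\tag{6.1}$$

### 6.1 Choosing the contractions

Define
$$Q\beta=\bar\beta^{\,2},\qquad(\mathcal R\theta)(u)=\mathrm{Cov}\big(\theta,\kappa(\cdot,u)^2\big).$$
Both maps ignore additive constants and are continuous from $L^2$ to $L^\infty$.

**Lemma 6.1.** The functions $\mathcal RQQ\beta$ with $\beta$ bounded are dense in $L^4$ modulo constants.

*Proof.* Every smooth function with compact support in $(0,1)$ is some $\bar\beta$. Squares of these functions are dense among the nonnegative functions in $L^2$ and in $L^4$. Hence $Q$ has dense range modulo constants. By continuity, it remains to show that $\mathcal R$ does too.

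Let $g\in L^{4/3}$ have mean zero and annihilate the range of $\mathcal R$. Then $\iint\theta(t)\kappa(t,u)^2g(u)\,dt\,du=0$ for every $\theta\in L^2$ of mean zero. Since $\kappa$ is bounded, this also holds for $\theta=g$.

For $\theta=g$, the integral is the squared $L^2$ norm of $\int g(t)\,(\phi_t-t)\otimes(\phi_t-t)\,dt$, so this function vanishes. Pairing it with $\beta\otimes\beta$ gives $\int g\bar\beta^2=0$ for every $\beta$. Thus $g=0$, and the Hahn–Banach theorem finishes the proof. ∎

Fix a bounded $\beta$ such that $\theta=QQ\beta$ satisfies $\|\mathcal R\theta-\int\mathcal R\theta-f\|_4\le\delta/4$. In the rest of this section, constants may depend on $\beta$. For a ranking $i$, put
$$e_k=\beta^{i,Y_k}\otimes\beta^{i,Z_k}\ \ (k=1,2),\qquad v_i=\mathbf T_i^{E_3Y_3Z_3}(\theta^{i,E_3},\cdot,\cdot).$$
We view sixth-order tensors as trilinear forms in the three pairs $(Y_k,Z_k)$.

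**Lemma 6.2.** W.ov.p., for every $i$:

1. $\|\mathbf S(e_1,e_2,\cdot)-w_i^4v_i\|_F=o(1)$;
2. $\|v_i\|_*=O(1)$;
3. the score $s=s_{v_i/w_i}$ satisfies $\|s-\mathbb Es-f(u_i)\|_4\le\delta/2$.

*Proof.* We use (3.1) and Lemma A.1(a),(b) throughout.

(1) For $j\ne i$, contracting leaf $k$ of $\mathbf M_j$ with $e_k$ gives a vector of norm $\tilde O(1/n)$. These rankings together contribute $\tilde O(K/n^2)=o(1)$.

For $j=i$, the same contraction is within $o(1)$ of $(Q\beta)^{i,E_k}$. Contracting the center with these two vectors gives $\theta^{i,E_3}$ up to $o(1)$. The third leaf maps this vector to $v_i$.

(2) By definition, $v_i=\sum_{a\in E_3}c_a\,\phi_{u_{ia}}^{i,Y_3}\otimes\phi_{u_{ia}}^{i,Z_3}$ with $\sum_a|c_a|=O(1)$.

(3) This expansion shows that the $j$-th summand of $s$ is uniformly $\tilde O(1/n)$ for $j\ne i$. After centering, the sum of these summands has $L^4$ norm $\tilde O(\sqrt K/n)$.

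The $i$-th summand, evaluated at $u$, is
$$\big\langle\theta^{i,E_3},(\kappa(\cdot,u)^2)^{i,E_3}\big\rangle+o(1)=(\mathcal R\theta)(u)+o(1).$$
This holds uniformly in $u$, because $\kappa(\cdot,u)^2$ is a signed mixture of the $\phi_t$ with total mass $O(1)$. ∎

### 6.2 Gaussian rounding

Let $L$ be a large integer constant. Implied constants below do not depend on $L$.

**Algorithm 6.3.**

1. By convex programming, find $\hat{\mathbf M}$ with $\|\hat{\mathbf M}-\mathbf M\|_\square\le1/\log n$ whose rectangular flattenings have norm at most $16W^4$.
2. Repeat $n^{L^2}\log^2n$ times:
   - Draw a standard Gaussian $\xi\in\mathbb R^{m\times m}$.
   - Compute the span of the top $L^2$ singular vectors of $\hat{\mathbf M}(\xi,\cdot,\cdot)$ on the side $(Y_3,Z_3)$.
   - Enumerate a $1/L$-net of the ball of radius $C_1$ in that span.
3. In each enumerated $m\times m$ matrix, replace every singular value $\sigma$ by $(\sigma-C_1/L)_+$. Output the score of the resulting matrix.

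Here $C_1$ is a sufficiently large constant independent of $L$.

*Proof of Theorem 4.3.* By Theorem 4.2, $\mathbf S$ is feasible in Step 1, with slack. Every output matrix has Frobenius norm at most $C_1$, which gives the first claim.

Fix $i$ and put $v=w_i^{-5}\hat{\mathbf M}(e_1,e_2,\cdot)$, so $\|v\|_F=O(1)$. Since $e_1$ and $e_2$ have rank one,
$$\|(\hat{\mathbf M}-\mathbf S)(e_1,e_2,\cdot)\|\le\|\hat{\mathbf M}-\mathbf S\|_\square\,\|e_1\|_F\|e_2\|_F=o(1).$$
Lemma 6.2 then gives $\|v-v_i/w_i\|=o(1)$.

Write $\xi=t\,e_1/\|e_1\|_F+\xi^\perp$, where $t$ and $\xi^\perp$ are independent. By the flattening constraints and Lemma A.2(a), $\|\hat{\mathbf M}(\xi^\perp,\cdot,\cdot)\|=O(\sqrt{\log n})$ with probability at least $1/2$. Also, $t\ge L\sqrt{\log n}$ with probability at least $n^{-L^2}$. So w.ov.p. both events occur in some trial.

In that trial, a multiple of $\hat{\mathbf M}(\xi,\cdot,\cdot)$ is within $O(1/L)$ of $B=\hat{\mathbf M}(e_1,\cdot,\cdot)$ in spectral norm. Since $\|B\|_F=O(1)$, the singular values of $B$ beyond the first $L^2$ are $O(1/L)$. The best rank-$L^2$ approximation of that multiple is therefore also within $O(1/L)$ of $B$.

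Applying it to $e_2$ shows that $v$ is within $O(1/L)$ of the computed span. Hence some net point $v'$ satisfies $\|v'-v_i/w_i\|\le C_1/L$.

Let $\hat v$ be the result of Step 3 on $v'$. By Weyl's inequality, $\|\hat v\|_*\le\|v_i/w_i\|_*$. Therefore
$$\|\hat v-v_i/w_i\|_F^2\le\|\hat v-v_i/w_i\|_*\,\|\hat v-v_i/w_i\|=O(1/L).$$
For large $L$, the second claim follows from (6.1) and Lemma 6.2(3). ∎

## 7 Recovering all rankings

Two lemmas control the interference between rankings. The first is an estimate for a two-sample U-statistic.

**Lemma 7.1.** Let $x,y$ be rules bounded by $1$, and let $X,Y$ be fresh blocks. Let $D(a,c)=\sum_jw_jf_j(u_{ja},u_{jc})$, where the $f_j$ are independent of these blocks and every section $f_j(s,\cdot)$ equals some $\phi_r$. Then w.ov.p.
$$\langle x^X,D^{XY}y^Y\rangle=\sum_jw_j\iint x_j(s)\,y_j(t)\,f_j(s,t)\,ds\,dt\pm\tilde O(\rho).$$

*Proof.* The left side is $\langle x^X,F^X\rangle$ for the score $F(u)=\sum_jw_j\langle y^Y,f_j(u_j,\cdot)^{j,Y}\rangle$. By Lemma A.1(a), its $j$-th summand is bounded by $W\|y_j\|_2+\tilde O(n^{-1/2})$. By (2.1), the squares of these bounds sum to $\tilde O(1+K/n)$. Condition on $Y$. Lemma A.1(c) shows that the left side is $\mathrm{Cov}(x,F)\pm\tilde O(\rho)$.

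Next, $\mathrm{Cov}(x,F)=\langle y^Y,(F')^Y\rangle$ for $F'(u)=\sum_jw_j\int x_j(s)f_j(s,u_j)\,ds$. The $j$-th summand of $F'$ is bounded by $W\|x_j\|_2$. A second application of Lemma A.1(c) finishes the proof. ∎

The second lemma is Chang's inequality, with the entropy proof of [IMR14].

**Lemma 7.2.** Let $x$ be a $\{0,1\}$-valued rule that agrees with a $\{0,1\}$-valued function of $u_i$ except with probability at most $\delta\le1/2$. Then $\sum_{j\ne i}\|x_j\|_1^2=O(\delta^2\log(1/\delta))$.

*Proof.* The function of $u_i$ contributes nothing to $x_j$ for $j\ne i$. Subtracting it leaves a difference of indicators of two events, each of probability at most $\delta$.

Conditioned on an event of probability $p$, the vector $u$ has relative entropy $\log(1/p)$ with respect to the uniform law. The relative entropies of its marginals sum to at most this. By Pinsker's inequality, the indicator $z$ of the event satisfies $\sum_j\|z_j\|_1^2\le2p^2\log(1/p)$. ∎

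### 7.1 Boosting by repeated sorting

Let
$$A=\begin{pmatrix}1&-2&-2&3\\1&0&0&-1\\1&0&0&-1\\-3&2&2&-1\end{pmatrix},\qquad g(t)=\min\{t,\tfrac14,1-t\},\qquad G(t)=\int_0^tg .$$
All row and column sums of $A$ vanish, and $A_{5-k,5-l}=-A_{kl}$. The matrix is chosen so that the Lipschitz function
$$h_k(t)=\sum_lA_{kl}\,|I_l\cap[0,t]|$$
equals $g$ on $I_k$.

**One round.** Let $\chi^{(k)}=\mathbf 1[\chi=k]$, and take fresh blocks $X,Y$. For an item $b$ outside them, put
$$D_b(a,c)=P(a;c)-P(a;b,c)=\sum_jw_j\mathbf 1[u_{jc}<u_{ja}<u_{jb}],$$
$$s(b)=\sum_{k,l}A_{kl}\,\big\langle(\chi^{(k)})^X,D_b^{XY}(\chi^{(l)})^Y\big\rangle .$$
Define $s(\top)$ in the same way, with $P(a;c)$ in place of $D_b(a,c)$. The new labeling cuts $s$ at its empirical quartiles on a third fresh block.

Call a labeling *$\delta$-sharp* if $u_i$ is within distance $\delta$ of $I_\chi$ except with negligible probability. Its error is then at most $6\delta$, up to a negligible term.

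**Lemma 7.3.** Let $\delta$ be at most a small constant. The following hold w.ov.p.

1. If $\chi$ has error at most $\delta$, then $s(b)=w_iG(u_{ib})\pm(O(\delta)+\tilde O(\rho))$ for every $b\notin X\cup Y$. Also $s(\top)=\frac3{16}w_i$ with the same error. The new labeling is $(O(\delta)+\tilde O(\rho))$-sharp.
2. If $\chi$ is $\delta$-sharp, the new labeling is $(O(\delta^2\log(1/\delta))+\tilde O(\rho))$-sharp.

*Proof.* Condition on the utilities of $b$, which may belong to a previously used block. Lemma 7.1 gives
$$s(b)=\sum_jw_j\int_0^{u_{jb}}g_j\pm\tilde O(\rho),\qquad g_j=\sum_{k,l}A_{kl}\,\chi_j^{(k)}\,\overline{\chi_j^{(l)}}.$$
For $s(\top)$ the upper limits are $1$. By Fubini's theorem, w.ov.p. the estimate also holds for all but a negligible set of utility vectors.

Since $\|\bar f\|_\infty\le\|f\|_1$ for $f$ of mean zero, Lemma 7.2 gives
$$\sum_{j\ne i}\|g_j\|_1=O(\delta^2\log(1/\delta)).$$
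Let $\pi_k(t)=\mathbb P[\chi=k\mid u_i=t]$. Using the vanishing row and column sums of $A$,
$$g_i(t)=\sum_k\pi_k(t)h_k(t)\pm O(\delta).$$
Hence $\|g_i-g\|_1=O(\delta)$. This proves the formulas in (1), because $G(1)=3/16$.

Now suppose $\chi$ is $\delta$-sharp. Apart from negligible mass, only labels $k$ with $t$ within $\delta$ of $I_k$ contribute to $g_i(t)$. For these, $h_k(t)=g(t)\pm O(\delta)$. So, up to a function of negligible $L^1$ norm, $g_i$ equals a function $\tilde g$ with $\|\tilde g-g\|_\infty=O(\delta)$.

In both cases we have $s=w_i\tilde G(u_i)\pm\eta$ outside a negligible set, where $\|\tilde G'-g\|_\infty\le1/100$:

- In case (1), take $\tilde G=G$ and $\eta=O(\delta)+\tilde O(\rho)$.
- In case (2), take $\tilde G(t)=\int_0^t\tilde g$ and $\eta=O(\delta^2\log(1/\delta))+\tilde O(\rho)$.

The function $\tilde G$ has slope at least $1/8$ on $[1/6,5/6]$. It is at most $\tilde G(1/6)$ to the left of this interval and at least $\tilde G(5/6)$ to the right.

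The empirical quartiles of $s$ are therefore within $\eta+\tilde O(n^{-1/2})$ of $w_i\tilde G(k/4)$, for $k=1,2,3$. A label can then be wrong only if $u_i$ is within $O(\eta)+\tilde O(n^{-1/2})$ of a boundary between quarters, and it is then the label on the other side of that boundary. ∎

*Proof of Theorem 4.4.* Replacing $\chi$ by $5-\chi$ negates $s(\top)$. By Lemma 7.3(1), its sign tells us which of the two has small error. Start from that one.

Apply Lemma 7.3(1) once and Lemma 7.3(2) for $\lceil\log_2n\rceil$ further rounds. If $\delta_0$ is small enough, each further round halves the sharpness parameter up to an additive $\tilde O(\rho)$. The final labeling has error $\tilde O(\rho)$.

Using this labeling, compute $s$ twice on disjoint fresh blocks, so that every item receives a value $w_iG(u_{ib})\pm\tilde O(\rho)$. Sort the items by these values, and output the weight $\frac{16}3s(\top)$.

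A pair can be misordered only if its two values of $G$ differ by $\tilde O(\rho)$. If one utility is at distance $\tau$ from $\{0,1\}$, the other must then be within $\tilde O(\min\{\rho/\tau,\sqrt\rho\})$ of it. By Chernoff's bound, w.ov.p. every interval of length $\gamma\ge1/n$ contains $\tilde O(\gamma n)$ utilities. This gives the bound on positions. Summing over dyadic ranges of $\tau$ gives the bound on pairs. ∎

### 7.2 Filtering the candidates

Let $x^*(t)=\mathrm{sign}(t-\frac12)$. Let $\alpha^*$ be $1$ on $I_2\cup I_3$ and $-1$ elsewhere. The pair $(x^*(t),\alpha^*(t))$ determines the quarter containing $t$.

Fix constants $\delta'\ll\delta\ll\delta_0$. Apply Theorem 4.3 with accuracy $\delta'$ to both $x^*$ and $\alpha^*$. By its first claim and Bernstein's inequality, all listed scores have subexponential tails around their means, with parameter $O(1)$. So their means and first four central moments can be estimated to within $o(1)$ on a fresh block, w.ov.p. Subtract the estimated means.

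For every pair $(s,s')$ of listed scores, let $x=\mathrm{sign}(s)$ and $\alpha=\mathrm{sign}(s')$. Keep the pair as a *candidate* if the estimates of $\|s^2-1\|_2$ and $|\mathbb E\alpha|$ on a fresh block are at most $\delta$. Its labeling is the quarter determined by $(x,\alpha)$. Its *value* is
$$V=\sum_jw_j\int\alpha_j\,\bar x_j^{\,2}.$$

We can estimate $V$ to within $o(1)$. Indeed, Lemma 7.1 with $y=x$ and $D(a,c)=P(b;a,c)$ evaluates $F=\sum_jw_j\bar x_j(u_j)^2$ on each item $b$ of a further fresh block, up to $\tilde O(\rho)$. Lemma A.1(c) then estimates $V=\mathrm{Cov}(\alpha,F)$.

For each $i$, Theorem 4.3 supplies a *good candidate*, with $s\approx x^*(u_i)$ and $s'\approx\alpha^*(u_i)$. It passes the tests, and by (2.1) it satisfies
$$V\ge w_i/16-\delta,\qquad\|\bar x_j\|_\infty\le\delta\quad(j\ne i).\tag{7.1}$$

The next lemma is an elementary form of the Friedgut–Kalai–Naor phenomenon [FKN02].

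**Lemma 7.4.** Every candidate has an *owner* $j$ such that $V=w_j\int\alpha_j\bar x_j^2\pm O(\delta)$. Moreover, $|x_j|$ and $|\alpha_j|$ are at most $1+O(\delta)$.

*Proof.* Up to $o(1)$ errors, we may assume $\mathbb Es=0$. Let $\sigma_k^2$ be the variances of its summands, and let $\sigma^2$ be their sum. The test gives $\sigma^2=1\pm O(\delta)$. By independence,
$$O(\delta^2)\ge\mathrm{Var}(s^2)\ge4\sum_{k<l}\sigma_k^2\sigma_l^2\ge2\sigma^2\big(\sigma^2-\max_k\sigma_k^2\big).$$
So $s$ is within $O(\delta)$ in $L^2$ of a function of a single $u_j$.

The same holds for $x$, since $|x-s|\le|s^2-1|$. By (2.1), $\sum_{k\ne j}\|x_k\|_2^2=O(\delta^2)$, which bounds the other terms of $V$. The last claim holds because $|\mathbb Ex|$ and $|\mathbb E\alpha|$ are $O(\delta)$. ∎

**Lemma 7.5.** Let $x,\alpha:[0,1]\to[-1,1]$ have mean zero. Then $\int\alpha\bar x^2\le1/16$. For every $\eta>0$ there is $\gamma>0$ such that, if $\int\alpha\bar x^2\ge1/16-\gamma$, then $\alpha$ is within $\eta$ of $\alpha^*$ and $x$ is within $\eta$ of $x^*$ or $-x^*$, in $L^1$.

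*Proof.* The function $|\bar x|$ is $1$-Lipschitz and vanishes at both endpoints. It crosses each intermediate level twice, so its increasing rearrangement $q$ is $\frac12$-Lipschitz. Thus
$$\int\alpha\bar x^2\le\int_0^{1/2}\big(q(s+\tfrac12)^2-q(s)^2\big)\,ds\le\frac14\int_0^1q\le\frac14\int_0^1\min(t,1-t)\,dt=\frac1{16}.$$
Equality forces $|\bar x(t)|=\min(t,1-t)$. Hence $x=\pm x^*$, and then $\alpha=\alpha^*$.

The admissible pairs form a weak-$*$ compact set. The functional is continuous on this set, since weak-$*$ convergence of $x$ gives uniform convergence of $\bar x$. Within the set, weak-$*$ convergence to a $\pm1$-valued function implies $L^1$ convergence. This proves the second claim. ∎

### 7.3 Putting things together

*Proof of Theorem 1.1.* Run boosting on all candidates, using the same blocks. There are polynomially many candidates, so the conclusion of Theorem 4.4 holds simultaneously for all that meet its hypothesis. In total we use $O(\log n)$ blocks, and $\Theta(\log^2n)$ are available.

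Take one more fresh block $Z$. After outputting a ranking, delete every candidate for which $|\langle x^Z,\mathbf 1_S^Z\rangle|\ge\sqrt\delta$ for some bottom segment $S$ of that ranking.

Suppose the output approximates $\succ_j$ as in Theorem 4.4. Its bottom segments differ from the true ones in $\tilde O(n\sqrt\rho)=o(m)$ items. By Lemma A.1(a), the largest tested quantity is then $\|\bar x_j\|_\infty\pm o(1)$.

We show by induction that each output approximates a new ranking. By (7.1), the good candidates of all unrecovered rankings survive. Let $w^*$ be the largest weight among these rankings. The selected candidate then has $V\ge w^*/16-2\delta$.

A survivor whose owner $j$ has been recovered has $\|\bar x_j\|_\infty\le2\sqrt\delta$, and so $V=O(\delta)$. Hence the owner $j$ of the selected candidate is unrecovered, and $w_j\le w^*$. Lemma 7.4 gives
$$\int\alpha_j\bar x_j^2\ge\frac1{16}-O(\delta).$$

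Divide $x_j$ and $\alpha_j$ by $1+O(\delta)$ and apply Lemma 7.5. The conditional means of $x$ and $\alpha$ given $u_j$ are close to $\pm x^*$ and $\alpha^*$. Since $x$ and $\alpha$ are $\pm1$-valued, they equal these functions of $u_j$ except with small probability.

For small $\delta$, the labeling or its reverse therefore has error at most $\delta_0$ for $j$. Theorem 4.4 completes the induction. Every step takes polynomial time. ∎

## 8 Exact recovery

In this section all $w_i$ equal $1$.

### 8.1 Sorting from the middle outward

*Proof of Theorem 1.2(1).* Say that we are in *state $N$* if we know, for every $i$, the set $\mathrm{Top}_i$ of its top $N$ items, the set $\mathrm{Bot}_i$ of its bottom $N$ items, and the positions of all other items.

**Reaching state $\lfloor0.4n\rfloor$.** Run Algorithm 4.1. Let $x$ be the indicator that the final labeling for $i$ is $1$ or $2$. It differs from $\phi_{1/2}(u_i)$ with probability $\tilde O(n^{-1/2})$.

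For a fresh block $Y$ and items $a,b\notin Y$, Lemma A.1(c) gives
$$\langle x^Y,P(a;b,\cdot)^Y\rangle=\sum_j\mathbf 1[a\succ_jb]\,\bar x_j(u_{ja})\pm\tilde O(\sqrt{K/n}).$$
By Lemma 7.2 and Cauchy–Schwarz, the terms with $j\ne i$ total $\tilde O(\sqrt{K/n})=o(1)$. The statistic is therefore
$$\tfrac12\min(u_{ia},1-u_{ia})\,\mathbf 1[a\succ_ib]\pm o(1).$$

Use three fresh blocks, so that every pair avoids one of them. We can then sort exactly the items whose estimated position lies in $[0.3n,0.7n]$. All estimated positions are accurate to $o(n)$, so this gives state $\lfloor0.4n\rfloor$.

**From state $N$ to state $\lceil N/2\rceil$.** Suppose $N\ge\log^3n$. Fix $i$, an item $a\in\mathrm{Top}_i$, and any $b\ne a$. On $[n]\setminus\{a,b\}$, let $\theta$ be the indicator of $\mathrm{Top}_i$ minus its mean $\mu\le1/2$. Then
$$\sum_c\theta_cP(a;b,c)=\sum_j\Delta_j,\qquad\Delta_j=\mathbf 1[a\succ_jb]\sum_{c:\,a\succ_jc}\theta_c .$$
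We know $\Delta_j$ whenever $a\notin\mathrm{Top}_j\cup\mathrm{Bot}_j$, and we subtract these terms.

Condition on $\succ_i$ and on the positions of $a,b$ in every ranking. Since $\theta$ sums to zero, each remaining $\Delta_j$ with $j\ne i$ is zero or, up to sign, a sum of fewer than $N$ entries of $\theta$ sampled without replacement. These sums are independent across $j$.

Each sampled entry has mean zero, absolute value at most $1$, and variance at most $2N/n$. Bernstein's inequality applies to sampling without replacement [Hoe63]. So w.ov.p. these terms total
$$O\big(N\sqrt{K/n}\,\log n+\log^2n\big)\le N/200 .$$
This event is defined by the true rankings alone, so we may take a union bound over $i,N,a,b$.

If $r$ items precede $a$ in $\succ_i$, then $\Delta_i=-(1-\mu)\,r\,\mathbf 1[a\succ_ib]$. We thus know $r\,\mathbf 1[a\succ_ib]$ to within $N/100$, for every $b$.

Maximizing over $b$ estimates $r$. If the estimate exceeds $N/4$, we can read off every comparison involving $a$, and hence its position. This covers all $a$ with $r\ge N/2$.

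The set $\mathrm{Bot}_i$ is treated in the same way. There $\Delta_i=(1-\mu)(r-1)\mathbf 1[a\succ_ib]$, where $r$ is the number of items below $a$.

**The last positions.** We reach a state $N<\log^3n$. The probability that some pair of items lies in two of the $2K$ end sets is $O(K^2\log^{12}n/n^2)=o(1)$. Otherwise each $P(a;b)$ has at most one unknown term, which it determines. ∎

### 8.2 Impossibility for more than linearly many rankings

*Proof of Theorem 1.2(2).* We use Fishburn's exchange [Fis98]. Reveal to the algorithm everything except the order of the top two items in each ranking. These orders are independent fair bits. With high probability the revealed parts of the rankings are distinct, so exact recovery requires every bit.

Group the rankings by their unordered top pair. The bit of a ranking affects only menus containing both items of that pair. On such a menu, the group's contribution depends only on how many of its members put each item first.

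The input therefore reveals at most the sum of the bits in each group. The bits of a group of size $k\ge2$ can be guessed with probability at most $(k+1)/2^k\le3/4$, and these bounds multiply across groups.

There are $\binom n2$ possible pairs and $K/n\to\infty$. So the number of groups of size at least two tends to infinity in probability, and the success probability tends to zero. ∎

## A Concentration bounds

**Lemma A.1.** Let $x$ be a fixed rule with $|x|=O(1)$, and let $X$ be a fresh block. Each of the following holds w.ov.p.

- (a) $\langle x^X,\phi_t^{j,X}\rangle=\bar x_j(t)\pm\tilde O(n^{-1/2})$ for all $j,t$.
- (b) $\langle\phi_s^{i,X},\phi_t^{j,X}\rangle=\mathbf 1[i=j]\,\kappa(s,t)\pm\tilde O(n^{-1/2})$ for all $i,j,s,t$.
- (c) For a fixed score $F=\sum_jF_j(u_j)$ with $\sum_j\|F_j\|_\infty^2\le\sigma^2$, we have $\langle x^X,F^X\rangle=\mathrm{Cov}(x,F)\pm\tilde O(\sigma/\sqrt n)$.

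*Proof.* Each inner product is an average of $m$ independent terms with the stated mean. In (c), the terms are $O(\sigma)$-subgaussian.

For (a) and (b), apply Hoeffding's inequality on a grid of mesh $1/n$. W.ov.p. each grid cell contains $O(\log^2n)$ utilities of each ranking. Moving a threshold within a cell therefore changes both sides by $\tilde O(1/n)$. ∎

**Lemma A.2 ([Tro12]).** All matrices below have size $d_1\times d_2$.

- (a) (Matrix series.) Let the $B_l$ be fixed, with $\|\sum_l B_lB_l^\top\|$ and $\|\sum_l B_l^\top B_l\|$ at most $\sigma^2$. For independent uniform signs or standard Gaussians $\xi_l$,
$$\mathbb P\Big[\big\|\textstyle\sum_l\xi_lB_l\big\|\ge t\sigma\Big]\le(d_1+d_2)e^{-t^2/2}.$$
- (b) (Matrix Bennett and Chernoff.) Let the $D_l$ be independent with $\|D_l\|\le1$. Suppose either that they have mean zero, with $\|\sum_l\mathbb ED_lD_l^\top\|$ and $\|\sum_l\mathbb ED_l^\top D_l\|$ at most $\sigma^2$, or that they are positive semidefinite, with $\|\sum_l\mathbb ED_l\|\le\sigma^2$. Then
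$$\mathbb P\Big[\big\|\textstyle\sum_lD_l\big\|\ge t\Big]\le(d_1+d_2)(e\sigma^2/t)^t.$$

**Lemma A.3 (Decoupling [dlP92]).** Let $\xi_1,\dots,\xi_K$ be independent, and let $(\xi_i')$ be an independent copy of this sequence. For integrable matrix-valued functions $F_{ij}$,
$$\mathbb E\Big\|\sum_{i\ne j}F_{ij}(\xi_i,\xi_j)\Big\|\le O(1)\cdot\mathbb E\Big\|\sum_{i\ne j}F_{ij}(\xi_i',\xi_j)\Big\|.$$
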